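\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{A Local-to-Global Edge-Isoperimetric Inequality for Families of Difference Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Join two binary sequences of length $n$ when the set of positions in which they differ belongs to a given family $\cF$. Jakhar, Kurri, Chillara and Prabhakaran (2026) used Shearer's lemma to bound the number of edges spanned by a set of given size. We prove an exact local-to-global principle for this problem. For every $t$ there is a $k$, independent of $n$ and $\cF$, with the following property. If Harper's edge-isoperimetric inequality holds with a constant $\eps>0$ for the subspaces of codimension at most $k$, then it holds with the same constant for all sets of density at least $2^{-t}$, and among these only affine subspaces can attain equality. Under the same kind of hypothesis we prove a hypercontractive inequality and a junta theorem. As an application, for about $(1+\rho)n$ uniformly random patterns, with $\rho>0$ fixed and small in terms of $t$, the extremal sets of size $2^{n-j}$, $j\le t$, are affine subspaces with high probability. The proof uses a limiting argument and gives no explicit value of $k$.
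\end{abstract}

\section{Introduction}

Harper's inequality~\cite{Harper} says that a vertex in a subset of the hypercube of density $\mu$ has, on average, at least $\log_2(1/\mu)$ neighbors outside the subset. It has a short proof by Han's inequality~\cite{BLM}. Sason~\cite{Sason} extended that proof to graphs in which sequences at bounded Hamming distance are adjacent. Jakhar \emph{et al.}~\cite{JKCP} replaced Han's inequality by Shearer's lemma and allowed an arbitrary family $\cF$ of difference patterns. The resulting graphs are the confusability graphs of additive channels, that is, the Cayley graphs of $\F^n$. The problem is to find the largest number of edges spanned by a set of given size.

For families defined by Hamming distance there are many results, obtained by compression and by Fourier analysis~\cite{KKL,RR,KS,Yu}. Much less is known for general families, where sets spanning many edges can have unexpected structure~\cite{GJ}. The bound of~\cite{JKCP} is suited to small sets. For patterns of size $d$, and with the default values of its parameters, it exceeds the trivial bound once the set has more than $2^{n/d}$ points.

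Subspaces are the natural candidates for extremal sets, and their least boundaries are the generalized Hamming weights~\cite{Wei} of a linear code attached to $\cF$. If Harper's inequality holds with a constant $\eps$ for \emph{all} subspaces, then it holds with that constant for all sets. This follows from Edmonds' base packing theorem~\cite{Edmonds}, and is in the spirit of the discrete Brascamp--Lieb inequalities~\cite{CDKSY}. However, the zero subspace forces $\eps\le|\cF|/n$, whereas for a typical family every proper subspace loses a constant fraction of its edges. For dense sets this argument can therefore be off by a factor of order $n$. The spectral gap gives the right answer at density $1/2$, but its bound improves by at most a factor of two for smaller sets. Barak \emph{et al.}~\cite{BGH} and Gopalan \emph{et al.}~\cite{GVZ} obtained stronger expansion of small sets for graphs built from locally testable codes. Their argument needs every low-frequency character to be a short product of basic characters that satisfy no short relations.

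We show that, for dense sets, it is enough to test subspaces of \emph{bounded} codimension. No symmetry, local testability, or bound on the pattern sizes is assumed. In the first three results below, the hypothesis is Harper's inequality with constant $\eps$ for subspaces of codimension at most $k$. The required $k$ depends only on the parameters in the conclusion, and not on $n$ or $\cF$.
\begin{itemize}[leftmargin=*]
\item Functions whose frequencies are at most $w\eps$ satisfy $\|f\|_4\le e^{O(w)}\|f\|_2$, as polynomials of degree $w$ do on the hypercube (Theorem~\ref{thm:hyper}).
\item A set whose boundary is at most a fixed multiple of $\eps$ is close to a union of cosets of a subspace of bounded codimension (Theorem~\ref{thm:junta}).
\item Our main result is that Harper's inequality holds, with no loss in $\eps$, for all sets of density at least $2^{-t}$, with equality only for affine subspaces (Theorem~\ref{thm:main}).
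\item For random families with slightly more than $n$ members, we deduce that with high probability the extremal sets of densities $1/2,1/4,\ldots,2^{-t}$ are affine subspaces (Theorem~\ref{thm:random}).
\end{itemize}

\section{Preliminaries}

\textit{Notation}: We identify subsets with their indicator vectors, so that $+$ is symmetric difference. The density of $V\subseteq\F^n$ is $\mu(V)=|V|/2^n$. Norms and Fourier coefficients of functions on $\F^n$ refer to the uniform distribution. Logarithms without a base are natural, and $H_2$ is the binary entropy in bits. The family $\cF$ of subsets of $[1:n]=\{1,\ldots,n\}$ may have repetitions, and each member $S$ has a weight $\omega(S)>0$. For a subfamily $T$, we write $|T|$ for its \emph{total weight}.

\begin{definition}[Edge Boundary]
For $V\subseteq\F^n$, let $\partial_SV=\frac12\mu(V\triangle(V+S))$ and $\partial V=\sum_{S\in\cF}\omega(S)\,\partial_SV$. For nonempty $V$, let $\Phi(V)=\partial V/\mu(V)$.
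\end{definition}

For distinct nonempty patterns of unit weight, the graph $G$ induced on $V$ has
\begin{equation}\label{eq:edges}
|E(G)|=\tfrac12|V|\,\big(|\cF|-\Phi(V)\big).
\end{equation}
Maximizing the number of edges thus means minimizing $\Phi$. For a subspace $W$ we have $\Phi(W)=|\cF\setminus W|$.

\begin{definition}[Expanding Family]
Let $k\ge1$ be an integer and $\eps>0$. The family $\cF$ is $(k,\eps)$-expanding if $\Phi(W)\ge\eps\codim W$ for every subspace $W$ of codimension at most $k$.
\end{definition}

For $u\in\F^n$, let $\xi_u=\{S\in\cF:u\cdot S=1\}$. These subfamilies form a linear code $C$. For an expanding family the map $u\mapsto\xi_u$ is injective, and we index Fourier coefficients by codewords. The Laplacian eigenvalue, or frequency, of $\xi$ is $2|\xi|$, and
\begin{equation}\label{eq:fourier}
\partial V=2\sum_{\xi\in C}|\xi|\,\widehat{1_V}(\xi)^2.
\end{equation}
In terms of the code, expansion says that the support of a $j$-dimensional subcode has weight at least $\eps j$ for $j\le k$.

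We use four known results.

\begin{theorem}\label{thm:known}
\hspace{0.5em}
\begin{enumerate}[leftmargin=*]
\item (Edmonds~\cite{Edmonds}, fractional form.) Let $r$ be the rank function of a matroid on $\Omega$. Let $x\in\mathbb{R}_+^\Omega$ satisfy $\sum_{z\notin F}x_z\ge r(\Omega)-r(F)$ for all $F\subseteq\Omega$. Then there is a random base $I$ with $\P(z\in I)\le x_z$ for all $z$.
\item (Bonami~\cite{Bonami}.) A polynomial of degree at most $d$ on the hypercube satisfies $\|f\|_4\le3^{d/2}\|f\|_2$.
\item (Ellis~\cite{Ellis}.) For every $\beta>0$ there is a $\delta>0$ such that, in a hypercube of any dimension with unit weights, a set $V$ with $\Phi(V)\le\log_2(1/\mu(V))+\delta$ differs from some subcube in at most $\beta|V|$ points.
\item (Banach~\cite{Banach}.) A symmetric trilinear form on a finite-dimensional real Hilbert space attains its norm at three equal unit vectors.
\end{enumerate}
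\end{theorem}

\section{A Hypercontractive Inequality via Subspaces}

The following theorem is the analytic basis for all our results.

\begin{theorem}\label{thm:hyper}
There is an absolute constant $A$ such that, for every $w\ge1$, there is a $k$ with the following property. If $\cF$ is $(k,\eps)$-expanding and $f:\F^n\to\mathbb{R}$ satisfies $\hat f(\xi)=0$ whenever $2|\xi|>w\eps$, then
\begin{equation}
\|f\|_4\le e^{Aw}\|f\|_2.
\end{equation}
\end{theorem}

\begin{remark}
The singletons form an $(n,1)$-expanding family, so the exponential dependence on $w$ is necessary. One can lift $f$ to the hypercube $\F^{\cF}$, but the lift may have degree of order $n$. Bonami's inequality then gives only a constant exponential in $n$.
\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:hyper}]
It suffices to bound a weighted count of triples of light codewords with zero sum. An extremal weighting defines a random triple $(X_1,X_2,X_3)$, and extremality makes this triple satisfy an inequality of Loomis--Whitney type. As a result, a coset of $C$ that each $X_i$ can approximate with few extra bits can be approximated with few bits outright. We apply this to the intersections of the codewords along a random walk. After deleting the frequently used coordinates, we find that $X_1$ has essentially only $e^{O(w)}$ ways to split into $X_1\cap X_2$ and $X_1\cap X_3$. The Loomis--Whitney inequality~\cite{LW} then bounds the count. The full proof is in Appendices~\ref{app:hyper} and~\ref{app:core}.
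\end{proof}

Let $\Pi_w$ be the projection onto frequencies at most $w\eps$. If $f$ is supported on a set of density at most $\beta$, then $\|\Pi_wf\|_2^2\le\|f\|_{4/3}\|\Pi_wf\|_4$ and $\|f\|_{4/3}\le\beta^{1/4}\|f\|_2$. Under the hypothesis on $\cF$ in Theorem~\ref{thm:hyper}, this gives
\begin{equation}\label{eq:support}
\|\Pi_wf\|_2^2\le e^{2Aw}\sqrt{\beta}\,\|f\|_2^2.
\end{equation}
Taking $f=1_V$, $w=2t$ and $\beta=e^{-4Aw}/4$, and using \eqref{eq:fourier}, we obtain the following.

\begin{corollary}\label{cor:small}
For every $t\ge1$ there are $k$ and $\beta>0$ such that, if $\cF$ is $(k,\eps)$-expanding and $\mu(V)\le\beta$, then $\partial V\ge t\eps\mu(V)$.
\end{corollary}

\section{The Extremal Graph Problem}

\subsection{Sets with Small Boundary}

\begin{theorem}\label{thm:junta}
For all $M\ge1$ and $\delta\in(0,1)$ there is a $k$ with the following property. If $\cF$ is $(k,\eps)$-expanding and $\partial V\le M\eps$, then there is a union $V'$ of cosets of a subspace of codimension at most $k$ such that
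\[
\mu(V\triangle V')\le\delta\qquad\text{and}\qquad\partial V'\le(1+\delta)\,\partial V.
\]
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:junta}]
Following Kahn, Kalai and Linial~\cite{KKL} and Friedgut~\cite{Friedgut}, we apply \eqref{eq:support} to the derivatives of $1_V$ in the directions of small influence. Nearly all Fourier mass then lies on a subcode whose support has bounded weight. Such a subcode has bounded dimension. The details are in Appendix~\ref{app:junta}.
\end{proof}

\subsection{An Exact Edge-Isoperimetric Inequality}

\begin{theorem}\label{thm:main}
For every $t\ge1$ there are $k$ and $\delta>0$ such that the following hold for every $n$, every $(k,\eps)$-expanding family $\cF$, and every nonempty $V\subseteq\F^n$.
\begin{enumerate}[leftmargin=*]
\item We have
\begin{equation}\label{eq:main}
\Phi(V)\ge\eps\min\Big\{\log_2\frac1{\mu(V)},\,t\Big\}.
\end{equation}
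If $\mu(V)\ge2^{-t}$ and equality holds, then $V$ is an affine subspace.
\item If $\mu(V)\ge2^{-t}$ and $\Phi(V)\le\eps\big(\log_2(1/\mu(V))+\delta\big)$, then there is an affine subspace $W$ with $\mu(V\triangle W)\le\mu(V)/4$ and
\begin{equation}\label{eq:stable}
\partial V\ge\partial W+(t+3)\,\eps\,\mu(V\triangle W).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of~\cite{JKCP}, let $d_j$ be the least number of patterns outside a subspace of codimension $j$. By \eqref{eq:edges}, every graph with $|V(G)|\ge2^{n-t}$ satisfies
\[
|E(G)|\le\frac{|V(G)|}2\Big(|\cF|-\big(n-\log_2|V(G)|\big)\min_{1\le j\le\min\{k,n\}}\frac{d_j}{j}\Big).
\]
\end{remark}

\begin{remark}
Conversely, for an integer $t$, inequality \eqref{eq:main} implies that $\cF$ is $(t,\eps)$-expanding. The only loss in the theorem is therefore the passage from $t$ to $k$. We do not know whether $k=O(t)$ suffices if a constant factor is conceded in \eqref{eq:main}.
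\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
Theorem~\ref{thm:junta} moves the problem to a quotient of bounded dimension. There, base packing finds a mixture of hypercubes inside the graph, and Ellis's theorem shows that a nearly extremal $V$ is close to an affine subspace $W$. The set $V\triangle W$ is small, so by Corollary~\ref{cor:small} it adds more boundary than it can remove. This eliminates the error terms. The details are in Appendix~\ref{app:main}.
\end{proof}

\subsection{Random Families}

\begin{theorem}\label{thm:random}
For every integer $t\ge1$ and every $\gamma\in(0,1)$ there is a $\rho_0\in(0,1)$ such that the following holds for each fixed $\rho\in(0,\rho_0)$. Let $\cF$ consist of $m=\lceil n/(1-\rho)\rceil$ independent uniformly random subsets of $[1:n]$, with unit weights. Let $a<1/2$ satisfy $H_2(a)=\rho$. With probability tending to one as $n\to\infty$, for all $j\in[1:t]$, every set $V$ of size $2^{n-j}$ that spans the maximum number of edges is an affine subspace, and
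\[
(1-\gamma)jam\le\Phi(V)\le(1+\gamma)jam.
\]
\end{theorem}

\begin{remark}
For these families, testing all subspaces permits only $\eps=O(1)$, while testing those of bounded codimension permits $\eps$ of order $n$. The proof also shows that there are exponentially many frequencies of order $\eps$. Thus Theorem~\ref{thm:hyper} covers spaces of exponentially large dimension.
\end{remark}

The proof is in Appendix~\ref{app:random}.

\appendices

\section{Proof of Theorem~\ref{thm:hyper}}\label{app:hyper}

Rescale the weights so that $\eps=2$. Write $C(T)$ for the subcode of words contained in $T$.

\begin{lemma}\label{lem:basic}
Let $\cF$ be $(k,2)$-expanding.
\begin{enumerate}[leftmargin=*]
\item If $|T_0|\le k/2$, there is a $T\supseteq T_0$ with $\dim C(T)\le k$ and $|\xi\setminus T|\ge1$ for all $\xi\in C\setminus C(T)$.
\item If $U$ is a subspace of codimension at most $k$, there is a random subfamily $I$ that forms a basis of $\F^n/U$ and satisfies $\P(S\in I)\le\omega(S)/2$ for all $S$.
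\end{enumerate}
\end{lemma}

\begin{proof}
Start with $T=T_0$. While some codeword has $0<|\xi\setminus T|<1$, replace $T$ by $T\cup\xi$. Each step increases $\dim C(T)$. During the first $k$ steps we have $|T|<2k$, which forces $\dim C(T)<k$. The process therefore stops in fewer than $k$ steps. This proves part 1).

For $F\subseteq\cF$, let $W$ be the span of $U$ and $F$. Then $|\cF\setminus F|\ge\Phi(W)\ge2\codim W$. So $\cF$ spans $\F^n/U$, and Edmonds' theorem gives part 2).
\end{proof}

Now let $\Omega$ be any finite set with positive weights, and consider a linear code in $\F^\Omega$ whose nonzero words have weight at least $1$. A \emph{$(w,p)$-triangle} is an exchangeable random triple $(X_1,X_2,X_3)$ of words of such a code with
\[
X_1+X_2+X_3=0,\qquad |X_i|\le w,\qquad \P(z\in X_i)\le p\quad(z\in\Omega),
\]
such that all nonnegative functions $u_1,u_2,u_3$ satisfy
\begin{equation}\label{eq:LW}
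\E\prod_{i=1}^3u_i(X_i)\le\prod_{i=1}^3\big(\E\,u_i(X_i)^2\big)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:core}
There is an absolute constant $A_1$ such that, for every $w\ge1$ and all $p$ sufficiently small in terms of $w$, every $(w,p)$-triangle has the following property. One can assign to each codeword $\xi$ a list $\cL(\xi)$ of at most $e^{A_1w}$ vectors in $\F^\Omega$ so that, with probability at least $1/2$, there are $x_i\in\cL(X_i)$ with $X_i=x_i+x_{i+1}$ for all $i$ modulo $3$.
\end{proposition}

We prove this in Appendix~\ref{app:core}, and deduce Theorem~\ref{thm:hyper} from it here. Let $K=K(w)$ be the norm of the trilinear form
\[
\sum_{\xi_1+\xi_2+\xi_3=0}b_1(\xi_1)b_2(\xi_2)b_3(\xi_3)
\]
on $\ell^2(\{\xi\in C:|\xi|\le w\})$. We show that $K\le e^{O(w)}$ when $k$ is large in terms of $w$.

By Banach's theorem, $K$ is attained at $b_1=b_2=b_3=b$, and we may take $b\ge0$. Give each triple with zero sum the probability $b(\xi_1)b(\xi_2)b(\xi_3)/K$, and call the random triple $(Y_1,Y_2,Y_3)$. The Lagrange condition for $b$ shows that $Y_i$ has law $b^2$. Taking $b_i=u_ib$ in the definition of $K$ gives \eqref{eq:LW} for this triple.

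Let $p=2w/k$ and $T_0=\{S:\P(S\in Y_1)>p\}$. Then $|T_0|\le k/2$. With $T$ from Lemma~\ref{lem:basic}, the words $X_i=Y_i\setminus T$ form a $(w,p)$-triangle on $\Omega=\cF\setminus T$. Let $\bar b(y)=\P(X_1=y)^{1/2}$.

Let $K_0$ be the norm of the same trilinear form on the words of $C(T)$ of weight at most $2w$. Apply part 2) of Lemma~\ref{lem:basic} to the annihilator of $\{u:\xi_u\in C(T)\}$. It gives a random $I$ for which $\xi\mapsto\xi\cap I$ is an isomorphism from $C(T)$ to $\F^I$. A word of weight at most $2w$ has on average at most $w$ elements in $I$. So any three such words each have at most $4w$ elements in $I$ with probability at least $1/4$. For fixed $I$, H\"older's and Bonami's inequalities bound the contribution of these triples by $3^{4w}$. It suffices to consider nonnegative $b_i$, so averaging over $I$ gives $K_0\le4\cdot3^{4w}$.

Two triples $(Y_1,Y_2,Y_3)$ with the same restriction to $\Omega$ differ by a triple of words of $C(T)$ with zero sum and weights at most $2w$. Hence
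\[
\P(X_1=y_1,X_2=y_2,X_3=y_3)\le\frac{K_0}{K}\,\bar b(y_1)\bar b(y_2)\bar b(y_3).
\]
For large $k$, Proposition~\ref{prop:core} applies. Define the matrix $B(x,x')=\bar b(x+x')\mathbf{1}\{x\in\cL(x+x')\}$. Its squared entries sum to at most $e^{A_1w}$. The Loomis--Whitney inequality, in the form $\operatorname{tr}B^3\le\|B\|_{\mathrm{HS}}^3$, gives
\[
\frac12\le\frac{K_0}{K}\sum_{x_1,x_2,x_3}B(x_1,x_2)B(x_2,x_3)B(x_3,x_1)\le\frac{K_0}{K}e^{3A_1w/2}.
\]
Thus $K\le e^{O(w)}$. Finally, if $f$ is as in the theorem, then $f^2$ has Fourier support on words of weight at most $2w$. So $\|f\|_4^4=\E[f\cdot f\cdot f^2]\le K(2w)\|f\|_2^2\|f\|_4^2$. \qed

\section{Proof of Proposition~\ref{prop:core}}\label{app:core}

Write $\sigma(y)$ for the coset of the code that contains $y\subseteq\Omega$, and $\|s\|$ for the least weight in a coset $s$. A coset has at most one member at distance less than $1/2$ from a given vector. We call this fact \emph{unique decoding}. Integrals over $\Omega^m$, and weights of its subsets, refer to the product of the weights.

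\subsection{Descriptions and common information}

A \emph{description given $X$} is a family of sub-probability mass functions $\kappa(\cdot|x)$. The \emph{cost} of a random object $Y$ is the random variable $-\log\kappa(Y|X)$. When no $X$ is mentioned, $\kappa$ is unconditional. Costs add when objects are combined into a tuple. Given $X$, a function of $(X,Y)$ costs no more than $Y$. A positive integer $N$ can be described at cost $2\log N+1$.

Random objects may involve additional randomness. Some constructions also use a \emph{public} random sequence, independent of everything defined before, on which the descriptions may depend. At the end of each such construction we fix this sequence to a value for which the failure probability is at most its average.

The first lemma uses the random partitions of~\cite{CKR}, analyzed as in~\cite{MN}, together with the coordinate sampling of~\cite{IM}.

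\begin{lemma}\label{lem:common}
Let $0<\delta\le1/400$ and $\gamma\in(0,1)$. For $i=1,2,3$, let $s_i$ be a random coset of cost at most $\ell$ given $X_i$, where $\ell\ge1$ is a random integer. There is a random coset $s$ such that the following holds outside an event of probability $\gamma$. If $\|s_1+s_2\|\le\delta$ and $\|s_1+s_3\|\le\delta$, then $\|s+s_1\|\le40\delta$ and $s$ has unconditional cost $O(\ell+\log(1/\gamma))$. The implied constant is absolute.
\end{lemma}

\begin{proof}
Call a triple of cosets \emph{close} if it satisfies the two inequalities in the hypothesis. Let $\kappa$ be the average of the three descriptions, increased to have total mass one, and let $\nu=\E\,\kappa(\cdot|X_1)$. Given the triangle, draw $s_i'\sim\kappa(\cdot|X_i)$ independently. By \eqref{eq:LW}, every set $P$ of cosets satisfies
\begin{equation}\label{eq:three}
\P(s_1',s_2',s_3'\in P)\le\nu(P)^{3/2}.
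\end{equation}
Let $\nu(s,r)$ be the mass of the closed ball of radius $r$ around $s$. Define the integer $J(s)$ by $e^{-J(s)}<\nu(s,40\delta)\le e^{1-J(s)}$.

Fix $J\ge6$ and partition the support of $\nu$ at random as follows. Choose $r$ uniformly from the twenty values $41\delta,43\delta,\ldots,79\delta$. Draw a sequence of independent centers from $\nu$, and assign each coset $s$ to the first center $x$ within distance $r$. Independently, sample each $z\in\Omega$ with probability $1-e^{-\lambda|\{z\}|}$, where $\lambda=J/(40\delta)$. Refine the partition according to the restriction to the sample of the lightest member of $s+x$.

Suppose that $s$ and $s'$ have the same center $x$. Since $158\delta<1/2$, the lightest members of $s+x$ and $s'+x$ add up to the lightest member of $s+s'$. So $s$ and $s'$ stay together exactly when the sample avoids that set.

Fix a close triple whose first entry $s$ has $J(s)=J$. Given $r$, its entries have the same center with probability at least $\nu(s,r-\delta)/\nu(s,r+\delta)$. The product of the twenty ratios is at least $e^{-J}$, so their average is at least $e^{-J/20}$. The entries then survive the refinement with probability at least $e^{-2\delta\lambda}=e^{-J/20}$. Also, the part containing $s$ has expected mass at most $\nu(s,40\delta)+e^{-40\delta\lambda}\le4e^{-J}$. The triple therefore lies in a single part of mass at most $e^{-J/2}$ with probability at least
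\[
e^{-J/10}-4e^{-J/2}\ge\tfrac12e^{-J/10}.
\]
For any fixed partition, \eqref{eq:three} shows that $(s_1',s_2',s_3')$ lies in a single such part with probability at most $e^{-J/4}$. Hence it is close with $J(s_1')=J$ with probability at most $2e^{-J/7}$. Summing, it is close with $J(s_1')\ge J$ with probability at most $16e^{-J/7}$.

Given the triangle, each triple with costs at most $l$ is drawn with probability at least $e^{-3l}/27$. Consequently
\[
\P\big((s_1,s_2,s_3)\text{ is close},\ \ell=l,\ J(s_1)\ge J\big)\le432\,e^{3l-J/7}.
\]
Summing over $l$, we find that outside probability $\gamma/2$, closeness implies $J(s_1)\le28\ell+7\log(1000/\gamma)$. Let $s$ be the first term within $40\delta$ of $s_1$ in a public sequence of independent samples from $\nu$. Outside probability $\gamma/2$, its index is at most $2e^{J(s_1)}/\gamma$. Describe $s$ by this index.
\end{proof}

\subsection{Covering lemmas}

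Fix $w$ and consider any sequence of $(w,p)$-triangles with $p\to0$. It suffices to prove the conclusion of Proposition~\ref{prop:core} along a subsequence, with an absolute $A_1$. Limits of random variables are in probability, and ``w.h.p.''\ means with probability tending to one. We write $y\lesssim y'$ if $|y\setminus y'|\to0$, and $y\approx y'$ if $|y+y'|\to0$. We use the usual diagonal argument: a limit statement that holds for every fixed value of a parameter also holds when the parameter varies slowly enough.

Let $g=\log(1/p)$, and let $h\ge g$ be a random integer, to be chosen later. An object is \emph{cheap} (given $X$) if it has a description (given $X$) whose cost divided by $h$ tends to zero. A random set is \emph{narrow} if its weight is always at most $e^\Lambda$ for some deterministic $\Lambda=o(g)$. Objects may be redefined on events of vanishing probability.

The next proof averages sequential predictors, a device familiar from density estimation~\cite{YB}.

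\begin{lemma}\label{lem:cover}
Fix $\theta\in(0,1)$, and let $1\le\Lambda=o(g)$. For each positive integer $l$, let $q_l$ be a sub-probability density on $\Omega^l$. Let $y$ be a random set with $|y|\le w$, and let $m\to\infty$ be a random integer. Suppose that w.h.p.\ either $|y|\le\theta$, or $q_m\ge e^{-\Lambda m}$ on at least half of $y^m$ by weight.

Then there is a narrow $T$ such that w.h.p.\ $|y\setminus T|\le\theta$ and $T$ has cost $O(\Lambda m)$. Moreover, w.h.p.\ $T$ has cost $O(m)$ given each of a bounded number of prescribed random sets $\xi\supseteq y$ with $|\xi|\le w$. The implied constants depend only on $\theta$ and $w$.
\end{lemma}

\begin{proof}
Take $T=\emptyset$ when $|y|\le\theta$. Otherwise, increase $q_m$ to a probability density. For $Z=(z_1,\ldots,z_m)$, let $\pi_i$ be its conditional density for the $i$th point given $z_1,\ldots,z_{i-1}$. For $L\ge2$, the set
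\[
T(Z)=\Big\{z:\frac1m\sum_{i=1}^m\pi_i(z)\ge\frac1L\Big\}
\]
has weight at most $L$.

Draw $Z$ from $y^m$ in proportion to weight. Let $v_i$ be the conditional probability that $\pi_i(z_i)\le2/L$ given the earlier points. Each $z\notin T(Z)$ has $\pi_i(z)\le2/L$ for at least half of the indices $i$. So $|y\setminus T(Z)|>\theta$ implies $\sum_iv_i\ge\theta m/(2w)$. For large $m$, Chebyshev's inequality for martingales shows that, outside probability $1/8$, the number of $i$ with $\pi_i(z_i)\le2/L$ is at least $\sum_iv_i-\theta m/(4w)$. Also, $\prod_i\max\{1,\pi_i(z_i)\}$ has mean at most $(1+1/\theta)^m$. Thus, outside probability $1/4$, the inequality $|y\setminus T(Z)|>\theta$ implies
\[
q_m(Z)\le8(1+1/\theta)^m(2/L)^{\theta m/(4w)}<e^{-\Lambda m}
\]
for a suitable $L=e^{O(\Lambda)}$.

Call $Z\in y^m$ \emph{good} if $q_m(Z)\ge e^{-\Lambda m}$ and $|y\setminus T(Z)|\le\theta$. The good tuples have weight at least $\theta^m/4$. For each possible $m$, take a public sequence of independent tuples drawn from $\Omega^m$ in proportion to weight. Let $Z$ be the first good one, and put $T=T(Z)$. The rank of $Z$ among the terms with $q_m\ge e^{-\Lambda m}$ has mean at most $4(e^\Lambda/\theta)^m$. Its rank among the terms in $\xi^m$ has mean at most $4(w/\theta)^m$. W.h.p.\ each rank is at most $e^m$ times its mean. Describe $T$ by $m$ and the appropriate rank.
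\end{proof}

\begin{lemma}\label{lem:third}
If $T$ is narrow and cheap given $X_3$, then there is a narrow, unconditionally cheap $T'$ with $X_1\cap X_2\cap T\lesssim T'$.
\end{lemma}

\begin{proof}
Choose a deterministic $\Lambda=o(g)$ with $\Lambda\to\infty$ and $|T|\le e^\Lambda$. We may assume that the description $\kappa$ of $T$ is supported on sets of weight at most $e^\Lambda$. Choose a deterministic $\eta\to0$ so slowly that $\eta g/\Lambda\to\infty$ and w.h.p.\ the cost of $T$ is at most $\eta h$.

For $l\ge1$, let $q_l(Z)=w^{-l}\P(Z\in X_1^l)$ and $B_l=\{q_l<e^{-6\Lambda l}\}$. Put
\[
G_l=\sum_R\kappa(R|X_3)\,\big|(X_1\cap X_2\cap R)^l\cap B_l\big|.
\]
By \eqref{eq:LW} and the Cauchy--Schwarz inequality,
\[
\E G_l\le\int_{B_l}w^lq_l(Z)\big(\E\,\kappa(\{R:Z\in R^l\}|X_3)\big)^{1/2}dZ\le w^le^{-3\Lambda l}e^{\Lambda l/2}.
\]
Hence w.h.p.\ $G_l\le e^{-2\Lambda l}$ for all $l$ simultaneously.

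Take $y=X_1\cap X_2\cap T$ and $m=\lceil\eta h/\Lambda\rceil$. Then w.h.p.\ $|y^m\cap B_m|\le e^{\eta h}G_m\le e^{-\Lambda m}$, which is eventually at most $\theta^m/2$ for each fixed $\theta$. Lemma~\ref{lem:cover}, with $6\Lambda$ in place of $\Lambda$, gives a narrow set of cost $O(\Lambda m)=o(h)$ that covers $y$ up to weight $\theta$. Let $\theta\to0$ slowly.
\end{proof}

\subsection{Intersections along a walk}

Let $\xi_0,\xi_1,\ldots$ be the stationary Markov chain in which consecutive terms are distributed as $(X_1,X_2)$. It is reversible. Define the \emph{cells}
\[
c_i=\xi_0\cap\cdots\cap\xi_i.
\]
Each point of $X_1$ lies in exactly one of $X_2$ and $X_3$. By exchangeability, $\P(z\in c_i|\xi_0)=2^{-i}$ for $z\in\xi_0$. Note also that $X_1\setminus X_3=X_1\cap X_2$.

\begin{lemma}\label{lem:separate}
Fix $i$. If $T$ is narrow and cheap, there is a cheap set $Q$ such that $c_i\cap T\approx\xi_v\cap Q$ for all $v\le i$.
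\end{lemma}

\begin{proof}
Let $\kappa$ describe $T$, and fix $M$. For each $u\le i$, draw $M$ copies of $T$ from its law given $\xi_u$, independently of each other and of everything else given $\xi_u$. Let $R_u$ be their union. Let $Q_u$ be the union of those copies whose $\kappa$-mass is at least $\kappa(T)$. Then $Q=T\cap\bigcap_{u\le i}Q_u$ is cheap.

Fix $z\in\xi_u$. Among $T$ and its copies, at most one set contains $z$ and has larger mass than all the others that contain $z$. These $M+1$ sets are exchangeable given $\xi_u$. So $\E|(\xi_u\cap T)\setminus Q_u|\le w/(M+1)$, and
\[
\E|(c_i\cap T)\setminus Q|\le(i+1)w/(M+1).
\]

Let $u',u''$ be adjacent indices, with $u''$ the nearer to $u$. Then $R_u$ is independent of $\xi_{u'}$ given $\xi_{u''}$. So \eqref{eq:LW} gives
\[
\E|(R_u\cap\xi_{u'})\setminus\xi_{u''}|\le\int\P(z\in X_1)\,\P(z\in R_u)^{1/2}dz\le\big(pw\,\E|R_u|\big)^{1/2}.
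\]
This tends to zero because $T$ is narrow. Every point of $\xi_v\setminus\xi_u$ lies in some such $\xi_{u'}\setminus\xi_{u''}$. Hence $\xi_v\cap Q\lesssim c_i\cap T$. Let $M\to\infty$ slowly.
\end{proof}

For $z,z'\in\xi$, define
\[
\Gamma_j(\xi,z,z')=2^j\,\P(z,z'\in c_j|\xi_0=\xi),\qquad\alpha_j(\xi,z)=\int_\xi\Gamma_j(\xi,z,z')\,dz'.
\]
The kernel $\Gamma_j$ is at most $1$ and is non-increasing in $j$. The number $\alpha_j(\xi,z)$ is the mean weight of $c_j$ given that $\xi_0=\xi$ and $z\in c_j$. Let
\[
\phi(j)=2^j\,\E|c_j|^2=\E\int_{\xi_0}\alpha_j(\xi_0,z)\,dz\le w^2.
\]
Pass to a subsequence on which every $\phi(j)$ converges. The limits decrease to some $\phi_*$ as $j\to\infty$. Choose $j_*\to\infty$ so slowly that $\phi(j_*)$ and $\phi(2j_*)$ both tend to $\phi_*$. Write $\Gamma=\Gamma_{j_*}$ and $\alpha=\alpha_{j_*}$, and put
\[
D(\xi)=\{z\in\xi:\alpha(\xi,z)\le\tfrac1{16}\},\qquad D^-(\xi)=\{z\in\xi:\alpha(\xi,z)\le\tfrac1{32}\}.
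\]
Thus $D(\xi)$ is the part of $\xi$ that the walk breaks into small pieces.

\begin{lemma}\label{lem:cells}
Fix $v\le i$ and $\gamma\in(0,1)$.
\begin{enumerate}[leftmargin=*]
\item We have $c_i\cap D^-(\xi_v)\lesssim D(\xi_0)$.
\item There is a list of at most $2^{64w}/\gamma$ sets, determined by $\xi_v$, which with probability at least $1-\gamma-o(1)$ has a member within distance $o(1)$ of $c_i\setminus D^-(\xi_v)$.
\item There are fixed $j$ and $M$ with the following property. Take $M$ copies of $c_j$, independent given $\xi_0$, and let $D^+$ be the union of those of weight at most $1/4$. Then $\E|D(\xi_0)\setminus D^+|\le\gamma+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1).} For $z\in\xi_0$ we have $2\,\E[\alpha(\xi_1,z)\mathbf{1}\{z\in\xi_1\}|\xi_0]\ge\alpha_{j_*+1}(\xi_0,z)$. Expanding the square and using reversibility,
\[
\E\int_{\xi_0\cap\xi_1}\big(\alpha(\xi_0,z)-\alpha(\xi_1,z)\big)^2dz\le\E\int_{\xi_0}\alpha\,(\alpha-\alpha_{j_*+1})\,dz\le w\big(\phi(j_*)-\phi(j_*+1)\big)\to0.
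\]
Apply this to each of the first $v$ steps.

\emph{Part 2).} For $y\subseteq\xi$, call $\int_y\int_{\xi\setminus y}\Gamma(\xi,z,z')\,dz'dz$ the \emph{cut} of $y$ in $\xi$. Fix $l$, and let $c'$ be a copy of $c_{j_*}$ that is independent of $c_l$ given $\xi_0$. By reversibility, $c'\cap c_l$ is distributed as $c_{j_*+l}$. The expected cut of $c_l$ in $\xi_0$ is therefore
\[
2^{j_*}\,\E\big[|c'\cap c_l|\,(|c'|-|c'\cap c_l|)\big]=2^{-l}\big(\phi(j_*)-\phi(j_*+l)\big)\to0.
\]
Seen from $\xi_v$, the set $c_i$ is the intersection of a forward cell and a backward cell. Its cut in $\xi_v$ is at most the sum of their cuts, so it also tends to zero.

Take $N=\lceil2^{64w}/\gamma\rceil$ copies of $c_i$, independent given $\xi_v$, of which $c_i$ itself is the first. They partition $\xi_v$ into classes according to membership. If $z\notin D^-(\xi_v)$ lies in a class of weight at most $1/64$, then the integral of $\Gamma(\xi_v,z,\cdot)$ over the other classes is at least $1/64$. The total weight of such points is thus at most $128$ times the sum of the $N$ cuts, and tends to zero.

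There are at most $64w$ classes of weight greater than $1/64$. So at most $2^{64w}$ copies have a pattern on these classes that is shared by no other copy. By exchangeability, $c_i$ is such a copy with probability at most $\gamma$. Take as the list the other $N-1$ copies with $D^-(\xi_v)$ removed, generating them from $\xi_v$ and public randomness.

\emph{Part 3).} The points of $D(\xi_0)$ with $\alpha_j>1/8$ have expected weight at most $16(\phi(j)-\phi(j_*))$. For a large fixed $j$, this is at most $\gamma/2+o(1)$. For any other point $z\in D(\xi_0)$, Markov's inequality gives $\P(z\in c_j,\ |c_j|\le1/4\,|\,\xi_0)\ge2^{-j-1}$. Choose $M$ with $w(1-2^{-j-1})^M\le\gamma/2$.
\end{proof}

\subsection{The small pieces are negligible}

\begin{lemma}\label{lem:nodust}
We have $|D(\xi_0)|\to0$.
\end{lemma}

\begin{proof}
Fix $0<\theta\le10^{-4}$. For a word $\xi$ in the support of $X_1$, let
\[
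h_0(\xi)=-\log\P\big(|D(\xi)\setminus X_1|\le\theta\big).
\]
We now choose $h=\lceil h_0(\xi_0)+g\rceil$. The plan is to show that $h_0(\xi_0)$ is much smaller than $h$.

Let $D'$ be the first term with $|D(\xi_0)\setminus D'|\le\theta$ in a public sequence of independent copies of $X_1$. Its index has conditional mean $e^{h_0(\xi_0)}$. So w.h.p.\ $D'$ has cost at most $3h$, under a description $\kappa'$ supported on sets of weight at most $w$.

\emph{Step 1: For fixed $v\le i$, some set that is cheap given $\xi_v$ is w.h.p.\ within $2\theta$ of $c_i$.}
Let $y=c_i\cap D'$, $m=\lceil h/\sqrt g\rceil$ and $q_l(Z)=w^{-l}\kappa'(\{R:Z\in R^l\})$. W.h.p.\ $q_m\ge e^{-4\sqrt g\,m}$ on all of $y^m$. Apply Lemma~\ref{lem:cover}, letting its accuracy parameter tend to zero slowly. Since $m=o(h)$, we get a narrow $T$ with $y\lesssim T$ that is cheap given each of $\xi_0,\ldots,\xi_i$.

Apply Lemma~\ref{lem:third} to each adjacent pair of the walk, in both orders. This gives a narrow cheap $T'$ with $T\cap(\xi_u+\xi_{u+1})\lesssim T'$ for all $u<i$. In particular $(T\cap\xi_v)\setminus c_i\lesssim T'$. Let $Q$ be the set given by Lemma~\ref{lem:separate} for $T'$. Then
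\[
\hat y=\xi_v\cap\big((T\setminus T')\cup Q\big)
\]
is cheap given $\xi_v$, and $y\lesssim\hat y\lesssim c_i$.

By part 2) of Lemma~\ref{lem:cells}, with $\gamma\to0$ slowly, some $\hat c\approx c_i\setminus D^-(\xi_v)$ is cheap given $\xi_v$. By part 1), $c_i\setminus(\hat y\cup\hat c)\lesssim D(\xi_0)\setminus D'$. The last set has weight at most $\theta$, so $\hat y\cup\hat c$ is as required.

\emph{Step 2: For every fixed $i$, there is a cheap coset $s_i$ with $\|s_i+\sigma(c_i)\|\to0$.}
Take $s_0=0$, and suppose that $s_{i-1}$ has been found. Let
\[
\zeta=\xi_{i-1}+\xi_i,\qquad c'=c_{i-1}\cap\zeta,\qquad\text{so that}\quad c_i+c'=c_{i-1}.
\]
The walk $(\xi_0,\ldots,\xi_{i-1},\zeta)$ has the same law as $(\xi_0,\ldots,\xi_i)$, and $h$ depends only on $\xi_0$. So Step 1 and Lemma~\ref{lem:separate} also apply to this walk and its cell $c'$.

By Step 1, each of $\xi_{i-1}$ and $\xi_i$ has a conditionally cheap estimate of $\sigma(c_i)$ with error at most $2\theta$, w.h.p. So does $\zeta$, with error at most $3\theta$, by adding $s_{i-1}$ to its estimate of $\sigma(c')$. Apply Lemma~\ref{lem:common} to the triangle $(\xi_{i-1},\xi_i,\zeta)$, with $\delta=5\theta$ and $\gamma\to0$ slowly. It gives a cheap coset $s$ with $\|s+\sigma(c_i)\|\le1/10$, w.h.p.

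We now reduce this error to $o(1)$. Let $e$ and $e_0$ be lightest members of $s+\sigma(c_i)$ and $s_{i-1}+\sigma(c_{i-1})$, respectively. Then $|e_0|\to0$. Put
\[
x=c_i+e\in s,\qquad x'=c'+e+e_0\in s+s_{i-1}.
\]
By Step 1 and unique decoding, $x$ is cheap given $\xi_{i-1}$ and given $\xi_i$, and $x'$ is cheap given $\zeta$. W.h.p.\ both have weight at most $w+1$.

A point of $e\cap(\xi_{i-1}\cup\xi_i)$ is missing from exactly one word of the triangle. If that word is $\xi_{i-1}$ or $\xi_i$, the point lies in $x$. If it is $\zeta$, the point lies in $x'\cup e_0$. Three applications of Lemma~\ref{lem:third} therefore give a narrow cheap $T$ with $e\cap(\xi_{i-1}\cup\xi_i)\lesssim T$. Applying Lemma~\ref{lem:separate} to $T$ and the two walks, we obtain cheap sets $Q,Q'$ with
\[
c_i\approx\xi_v\cap\big((x\setminus T)\cup Q\big)\quad(v=i-1,i),\qquad c'\approx\zeta\cap\big((x'\setminus T)\cup Q'\big).
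\]
All three words now have conditionally cheap estimates of $\sigma(c_i)$ with error $o(1)$. A second application of Lemma~\ref{lem:common}, with $\delta,\gamma\to0$ slowly, gives $s_i$.

\emph{Step 3: Conclusion.}
If $|c_j|\le1/4$, then by unique decoding the lightest member of $s_j$ is w.h.p.\ within $o(1)$ of $c_j$. Fix $\gamma>0$, and apply this to each of the $M$ walks in part 3) of Lemma~\ref{lem:cells}, used with $\gamma\theta/4$ in place of $\gamma$. We obtain a cheap set $T\approx D^+$. With probability at least $1-\gamma-o(1)$,
\begin{equation}\label{eq:sandwich}
|D(\xi_0)\setminus T|\le\theta/2\qquad\text{and}\qquad|T\setminus\xi_0|\le\theta/2.
\end{equation}
Let $\kappa$ describe $T$. For a fixed set $R$, let $\pi(R)=\P(|R\setminus X_1|\le\theta/2)$. Summing over the values of $T$ gives
\[
\P\big(|T\setminus\xi_0|\le\theta/2,\ \pi(T)\le\gamma\kappa(T)\big)\le\gamma.
\]
On the event \eqref{eq:sandwich} we have $e^{-h_0(\xi_0)}\ge\pi(T)$. So, with probability at least $1-2\gamma-o(1)$,
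\[
h_0(\xi_0)\le-\log\kappa(T)+\log(1/\gamma)\le h/4.
\]
As $\gamma$ is arbitrary, w.h.p.\ $h_0(\xi_0)\le(g+1)/3$.

On the other hand, if $|D(\xi)|\ge2\theta$, then Markov's inequality gives
\[
e^{-h_0(\xi)}\le\P\big(|D(\xi)\cap X_1|\ge|D(\xi)|/2\big)\le2p,
\]
that is, $h_0(\xi)\ge g-\log2$. Hence w.h.p.\ $|D(\xi_0)|<2\theta$. The set $D(\xi_0)$ does not depend on $\theta$, so the lemma follows.
\end{proof}

\subsection{Construction of the lists}

Let $a_i=X_{i-1}\cap X_i$, with indices modulo $3$. Then $X_i=a_i+a_{i+1}$, so $a_1,a_2,a_3$ lie in one coset. Use Lemma~\ref{lem:nodust} and part 2) of Lemma~\ref{lem:cells} for the cell $c_1$, with $\gamma=1/20$. They give lists $\cL_0(\xi)$ of size at most $20\cdot2^{64w}$ such that, eventually with probability at least $0.8$, each $\cL_0(X_i)$ has a member $\hat a_i$ within $1/800$ of $a_i$.

The coset $\sigma(\hat a_i)$ has cost $O(w)$ given $X_i$. Apply Lemma~\ref{lem:common} with $\delta=1/400$ and $\gamma=1/10$. At most $e^l$ objects have cost at most $l$. So there is a fixed set $\Sigma$ of $e^{O(w)}$ cosets such that, with probability at least $0.7$, the $\hat a_i$ exist and some $s\in\Sigma$ satisfies $\|s+\sigma(a_1)\|\le1/8$.

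On this event, let $e$ be the lightest member of $s+\sigma(a_1)$, and let $x_i=a_i+e$. Then $X_i=x_i+x_{i+1}$, and $x_i$ is the unique member of $s$ at distance less than $1/2$ from $\hat a_i$. Let $\cL(\xi)$ consist of all vectors decoded in this way from a member of $\cL_0(\xi)$ and a coset in $\Sigma$. Its size is $e^{O(w)}$, with an absolute implied constant. \qed

\section{Proof of Theorem~\ref{thm:junta}}\label{app:junta}

Normalize $\eps=2$, and let $f=1_V$. For a small $\beta>0$ to be chosen, let $T_0=\{S:\partial_SV>\beta\}$. Then $|T_0|\le2M/\beta$. For $k\ge4M/\beta$, let $T$ be given by Lemma~\ref{lem:basic}.

The function $f_S(x)=(f(x)-f(x+S))/2$ is the part of $f$ on the codewords that contain $S$. It satisfies $\|f_S\|_2^2=\partial_SV/2$. For $S\notin T$, its support has density at most $2\beta$. If $k$ is large in terms of $w$, then \eqref{eq:support} gives
\[
\sum_{|\xi|\le w}|\xi\setminus T|\,\hat f(\xi)^2=\sum_{S\notin T}\omega(S)\|\Pi_wf_S\|_2^2\le Me^{2Aw}\sqrt{2\beta}.
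\]
By \eqref{eq:fourier}, the words of weight greater than $w$ carry Fourier mass at most $M/w$. Every word outside $C(T)$ has $|\xi\setminus T|\ge1$. So the projection $\bar f$ of $f$ onto $C(T)$ satisfies
\[
\|f-\bar f\|_2^2\le M/w+Me^{2Aw}\sqrt{2\beta}\le\delta^3/16,
\]
if we choose $w$ large, then $\beta$ small, and then $k$ large.

The function $\bar f$ is the average of $f$ over the cosets of a subspace of codimension $\dim C(T)\le k$. Let $V_a=\{\bar f>a\}$. By Jensen's inequality,
\[
\int_0^1\partial V_a\,da=\frac12\sum_S\omega(S)\,\E|\bar f(x+S)-\bar f(x)|\le\partial V.
\]
So some $a\in[\delta/4,1-\delta/4]$ has $\partial V_a\le(1+\delta)\partial V$. On $V\triangle V_a$ we have $|f-\bar f|\ge\delta/4$, and hence $\mu(V\triangle V_a)\le\delta$. Take $V'=V_a$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Normalize $\eps=1$.

\emph{Proof of Part 2).} By Corollary~\ref{cor:small}, there is a $\beta\le2^{-t}/4$ such that, for large $k$, every set $\Delta$ of density at most $\beta$ has $\partial\Delta\ge(5t+7)\mu(\Delta)$. Choose $\delta\le1$ so that Ellis's theorem holds with the pair $(\beta/2,2\delta)$.

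Apply Theorem~\ref{thm:junta} with $M=t+1$ and an accuracy that is small in terms of $t$, $\beta$ and $\delta$. Since $\mu(V)\ge2^{-t}$, we get a union $V'$ of cosets of a subspace $U$ of codimension at most $k$ with
\[
\mu(V\triangle V')\le\beta/2,\qquad\Phi(V')\le\log_2(1/\mu(V'))+2\delta.
\]
In the present normalization, part 2) of Lemma~\ref{lem:basic} gives a random basis $I$ of $\F^n/U$ with $\P(S\in I)\le\omega(S)$. So some basis satisfies $\sum_{S\in I}\partial_SV'\le\partial V'$. The Cayley graph of $\F^n/U$ with this basis is a hypercube. Ellis's theorem gives a subcube of it whose preimage $W$ satisfies $\mu(V'\triangle W)\le\beta/2$. Thus $W$ is an affine subspace, and $\Delta=V\triangle W$ has density at most $\beta\le\mu(V)/4$.

If $W+S=W$, then $\partial_SV=\partial_S\Delta$. The other patterns have total weight $\Phi(W)$. Each of them satisfies $\partial_S\Delta\le\mu(\Delta)$ and
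\[
\partial_SV\ge\partial_SW-\partial_S\Delta\ge\mu(W)-\mu(\Delta)\ge\mu(V)/2.
\]
It follows that $\Phi(W)\le2\Phi(V)\le2(t+1)$. Summing over all patterns,
\[
\partial V\ge\partial W+\partial\Delta-2\Phi(W)\mu(\Delta)\ge\partial W+(t+3)\mu(\Delta).
\]

\emph{Proof of Part 1).} Let $\psi(u)=u\log_2(1/u)$. By Corollary~\ref{cor:small}, there is an $s\ge t$, depending only on $t$, such that \eqref{eq:main} holds for $\mu(V)<2^{-s}$ when $k$ is large. Enlarge $k$ so that $k\ge s+1$ and part 2) also holds with $s$ in place of $t$, for some positive tolerance.

Suppose that $\mu(V)\ge2^{-s}$ and $\partial V\le\psi(\mu(V))$. Let $W$ be given by part 2) for $s$. Its codimension is at most $s+1$, so $\partial W\ge\psi(\mu(W))$. Since $|\psi'|\le s+2$ on $[2^{-s-1},1]$, inequality \eqref{eq:stable} gives
\[
\partial V\ge\psi(\mu(W))+(s+3)\mu(V\triangle W)\ge\psi(\mu(V))+\mu(V\triangle W).
\]
Therefore $V=W$ and $\partial V=\psi(\mu(V))$. This proves both the inequality and the assertion about equality. \qed

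\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Take $k$ and $\delta$ from Theorem~\ref{thm:main}. By decreasing $\gamma$, we may assume that $2\gamma t/(1-\gamma)\le\delta$. Put $a_\pm=(1\pm\gamma)a$. Since $H_2(a)\sim a\log_2(1/a)$ as $a\to0$, all small $\rho$ satisfy
\[
ka_+<1/2,\qquad H_2(a_-)+ka_-<\rho<H_2(a_+).
\]

W.h.p.\ the patterns are distinct and nonempty, and they span $\F^n$. Conditioned on spanning, $C$ is a uniformly random $n$-dimensional subspace of $\F^m$. It contains a given $j$-dimensional subspace with probability at most $2^{-j(m-n)}$, where $m-n=\rho m+O(1)$. For $j\le k$, the number of $j$-dimensional subspaces with support of size at most $ja_-m$ is at most
\[
2^{mH_2(ja_-)}\,2^{j^2a_-m}\le2^{jm(H_2(a_-)+ka_-)}.
\]
By the union bound, $\cF$ is w.h.p.\ $(k,a_-m)$-expanding.

The number of codewords of weight $\lfloor a_+m\rfloor$ has mean $2^{m(H_2(a_+)-\rho-o(1))}$. The events that two distinct nonzero vectors lie in $C$ are negatively correlated, so the variance is at most the mean. Hence w.h.p.\ there are exponentially many such codewords, and in particular $t$ linearly independent ones. For each $j\le t$, they define a subspace of codimension $j$ with
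\[
\Phi\le ja_+m\le a_-m(j+\delta).
\]

Now let $V$ minimize $\Phi$ among sets of density $2^{-j}$. It satisfies the same upper bound, and \eqref{eq:main} gives $\Phi(V)\ge ja_-m$. Let $W$ be given by part 2) of Theorem~\ref{thm:main}. The ratio $\mu(W)/\mu(V)$ is a power of two in $[3/4,5/4]$, so it equals one. The minimality of $V$ and \eqref{eq:stable} force $V=W$. \qed

\end{document}
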